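# Strongly monotone quasilinear parabolic equations on cubes have quasi-polynomial complexity in mean square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sirignano and Spiliopoulos introduced the Deep Galerkin Method (DGM) for high-dimensional PDEs and studied its approximation power for quasilinear parabolic equations in divergence form, without bounding the size of the network. We study how the cost of solving such equations depends on the dimension $d$. The domain is a cube with periodic or zero Dirichlet conditions. The flux is strongly monotone and the nonlinearities are Lipschitz in $(u,\nabla u)$, with constants independent of $d$. The data are $\Lambda$-Lipschitz in $x$, and we set $\ell=2+\log(d\Lambda/\varepsilon)$.

A meshfree Monte Carlo algorithm computes $(u,\nabla u)$ at a uniformly distributed point, with root mean square error $\varepsilon$, in $(d\ell)^{O(\log(1/\varepsilon))}$ operations. If the data are networks of size $S$, a network of size $S(d\ell)^{O(\log(1/\varepsilon))}$ has the same accuracy. For periodic problems with smoother data, a network of size $Se^{O(\ell^3)}$ brings the DGM objective below $\varepsilon^2$. The exponent $\log(1/\varepsilon)$ is optimal for periodic problems when $\Lambda\ge(d/\varepsilon)^{C\log(1/\varepsilon)}$ and $\varepsilon\ge e^{-d^{1/8}}$. In contrast, computing the solution at one prescribed point can require exponentially many evaluations of the data.

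## 1 High-dimensional PDEs with a nonlinear principal part

The Deep Galerkin Method [17] trains a neural network to satisfy a PDE at randomly sampled points. Its purpose is to avoid the exponential cost of a mesh. The theoretical part of [17] concerns the equation

$$\partial_tu-\operatorname{div}\alpha(t,x,u,\nabla u)+\gamma(t,x,u,\nabla u)=0,\qquad u(0,\cdot)=u_0. \tag{1.1}$$

Theorem 7.1 there shows that some network makes the DGM objective arbitrarily small. The proof uses universal approximation, so the network could be as large as the mesh it replaces. This leaves open whether networks, or any other method, can solve (1.1) at a cost that is not exponential in $d$.

The difficulty is the flux $\alpha$. In a semilinear equation the diffusion is known in advance and can be simulated. In (1.1) it depends on all $d$ components of the unknown gradient.

We show that the answer depends on how the error is measured. In mean square over the whole domain, the cost is polynomial in $d$ at each fixed accuracy. At one prescribed point, it can be exponential in $d$.

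The algorithm is presented in Sections 2 and 3. Section 4 treats neural networks, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

### 1.1 Approximation Power and Computational Cost

We work on a cube of any side $R\ge1$, with periodic or zero Dirichlet conditions, under Condition 2.1. That condition requires strong monotonicity, global Lipschitz continuity in $(u,\nabla u)$, and bounded data, with constants independent of $d$. The flux need not be isotropic, a gradient, or close to linear. No regularity of the solution is assumed. Our results are as follows.

1. The mean square problem can be solved in $(d\ell)^{C\log(1/\varepsilon)}$ operations per point (Theorem 3.1). The Lipschitz constant $\Lambda$ in $x$ enters only through its logarithm.
2. If the data are networks, the same factor bounds the size of a network approximating $(u,\nabla u)$ (Theorem 4.1). For periodic problems satisfying the smoothness Condition 4.2, the DGM objective is small on a network of quasi-polynomial size, and it controls the error with a constant independent of $d$ (Theorem 4.3).
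3. For large $d$, $e^{-d^{1/8}}\le\varepsilon\le1/320$ and $(d/\varepsilon)^{C\log(1/\varepsilon)}\le\Lambda\le e^d$, the optimal number of evaluations for the periodic problem is $d^{\Theta(\log(1/\varepsilon))}$ (Theorems 3.1 and 5.1).
4. For one explicit periodic flux, with $\Lambda=1$, a prescribed point value requires $e^{cd}$ evaluations of $u_0$ (Theorem 5.3).

Our networks are constructed by sampling. We make no claim that gradient descent finds them.

### 1.2 Relevant Literature

Multilevel Picard methods have polynomial cost for semilinear heat equations [9] and yield networks of polynomial size [8]. Gradient-dependent lower-order terms are treated in [7, 16, 21]. In these works the principal part is linear. The wide-network training results [10, 18] also concern a linear principal part. Numerical results for quasilinear equations in very high dimensions appear in [2].

For linear elliptic equations, [3, 13] obtain networks of size $d^{O(\log(1/\varepsilon))}$ by unrolling an iteration. The closest work to ours is [12], which extends this approach to nonlinear variational elliptic equations. It assumes that composition with the nonlinearity takes Barron norm $b$ to Barron norm at most $Bb^p$. The resulting bound is

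$$(dB)^{O(\max\{p\log(1/\varepsilon),\,p^{\log(1/\varepsilon)}\})},$$

whose exponent is a power of $1/\varepsilon$ when $p>1$. We obtain a logarithmic exponent for general strongly monotone Lipschitz fluxes in the parabolic problem, together with an algorithm and a matching lower bound.

Several of our tools are known. The contraction is Zarantonello's [20], and unrolling a preconditioned iteration follows [3, 12]. The multilevel averages come from [4, 6, 9], and their conversion to networks from [8]. Gaussian weights replace derivatives, as in Section 3 of [17]. Theorem 4.3 uses Meyers' perturbation argument [14], an estimate from [11], and local Taylor polynomials as in [19]. The hard problem behind Theorem 5.1 is a variant of recursive Fourier sampling [1, 5], which we encode in a PDE using laminates at separated scales [15].

## 2 Algorithm

### 2.1 The PDE

Let $\Omega=(0,R)^d$ with $R\ge1$. We consider weak solutions of (1.1) on $(0,T)\times\Omega$. Either the data and the solution are periodic, or $u=0$ on $\partial\Omega$. We write $z=(v,p)\in\mathbb R\times\mathbb R^d$, use Euclidean norms for vectors, and set

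$$\|f\|^2=\frac1{|\Omega|}\int_0^T\!\!\int_\Omega|f|^2\,dx\,dt,\qquad \|f\|_\Omega^2=\frac1{|\Omega|}\int_\Omega|f|^2\,dx .$$

**Condition 2.1.** The data $\alpha,\gamma,u_0$ are continuous. There are constants $0<\nu\le L$ and $\Lambda\ge1$ such that:

- $\langle\alpha(t,x,v,p)-\alpha(t,x,v,q),p-q\rangle\ge\nu|p-q|^2$.
- $\alpha$ and $\gamma$ are $L$-Lipschitz in $z$, and $|\alpha(t,x,0)|$, $|\gamma(t,x,0)|$, $|u_0(x)|$ are at most $L$.
- $\alpha$ and $\gamma$ are $\Lambda(1+|z|)$-Lipschitz in $x$, and $u_0$ is $\Lambda$-Lipschitz.

Throughout, $C$ and $c$ are positive constants depending only on $\nu,L,T$. We take $0<\varepsilon<1/2$ and $\ell=2+\log(d\Lambda/\varepsilon)$.

**Example 2.2.** The flux $\alpha=A(x)p+W^\top\tanh(Wp)$ is admissible if $A$ is Lipschitz and uniformly positive definite, and $A$ and $W$ have bounded operator norms. Both matrices may be dense, and $A$ need not be symmetric.

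We make two reductions. First, with $\lambda=L^2/\nu$, expanding the square shows that $p\mapsto\alpha/\lambda-p$ has Lipschitz constant at most $\kappa=(1-\nu^2/L^2)^{1/2}<1$. After rescaling time by $\lambda$, we may assume

$$\alpha(t,x,v,p)=p+E(t,x,v,p),\qquad E\text{ is $\kappa$-Lipschitz in }p .$$

Second, we work on a torus $\mathbb T$, with normalized measure. In the periodic case $\mathbb T=\mathbb R^d/R\mathbb Z^d$. In the Dirichlet case $\mathbb T=\mathbb R^d/2R\mathbb Z^d$, and we extend the data by reflection. For a diagonal matrix $O$ with entries $\pm1$ and $o=\det O$, set

$$\alpha(t,Ox,ov,oOp)=oO\alpha(t,x,v,p),\quad \gamma(t,Ox,ov,oOp)=o\gamma(t,x,v,p),\quad u_0(Ox)=ou_0(x). \tag{2.1}$$

The first two parts of Condition 2.1 are preserved. The extended data may jump across the faces of the cube.

### 2.2 The iteration

Let $P_t=e^{t\Delta}$ on $\mathbb T$. For a scalar function $g$ and a vector field $F$, define

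$$K(g,F)(t)=\int_0^t(1,\nabla)P_s(\operatorname{div}F-g)(t-s)\,ds .$$

Let $\mathcal N=(\gamma,E)$ act pointwise, and put $Z^{\rm in}(t)=(1,\nabla)P_tu_0$. In terms of $Z=(u,\nabla u)$, equation (1.1) reads

$$Z=\Psi(Z):=Z^{\rm in}+K\mathcal N(Z).$$

**Lemma 2.3.** *Assume Condition 2.1. There is a norm $\|\cdot\|_+$, equivalent to $\|\cdot\|$ up to a factor $C$, in which $\Psi$ is a contraction with factor $\rho=\rho(\nu,L)<1$. Equation (1.1) has a unique weak solution, and $\|Z\|\le C$. In the Dirichlet case this solution is the restriction of the solution on $\mathbb T$.*

*If $f$ solves (1.1) on $\mathbb T$ with right-hand side $\operatorname{div}F-g$ and initial value $f_0$, then*

$$\|(f,\nabla f)-Z\|\le C\big(\|F\|+\|g\|+\|f_0-u_0\|_\Omega\big). \tag{2.2}$$

The operator $K$ is a singular integral, so we replace it by $P_\delta K$. The next lemma controls the resulting error.

**Lemma 2.4.** *Under Condition 2.1, for $0<\delta<1$,*

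$$\|P_\delta Z-Z\|\le C\big(\Lambda\sqrt{d\delta}+\sqrt d\,(d\delta)^{c}\big).$$

The algorithm is:

1. Choose $\delta=(\varepsilon/(d\Lambda))^{C}$, $\eta=c\varepsilon$ and $k=\lceil C\log(1/\varepsilon)\rceil$.
2. Let $r(t)$ be the smallest number of the form $\delta(1+\eta)^j$, $j=0,1,\dots$, with $r(t)\ge t+\delta$. Put $Y(t)=(1,\nabla)P_{r(t)}u_0$.
3. Define $Z_0=0$ and $Z_{n+1}=Y+P_\delta K\mathcal N(Z_n)$.
4. Evaluate $Z_k$ at the input point recursively, using the random averages of Section 3.

The step function $r(t)$ is used because it is easy to represent by a network.

## 3 A Monte Carlo Method for the Principal Part

Put $\tau=\log(1+T/\delta)$, so that $1\le\tau\le C\ell$. Draw $s\in(0,T)$ with density $1/(\tau(s+\delta))$ and set $r=s+\delta$. Draw independent standard Gaussian vectors $w,w'$, and define

$$\mathcal T(g,F)(t,x)=\tau\,\mathbf 1_{s<t}\,(\sqrt r,w)\,\big(w'\cdot F-\sqrt r\,g\big)\big(t-s,\;x+\sqrt r(w+w')\big).$$

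Gaussian integration by parts in $w$ and $w'$ gives the first statement below. Cauchy–Schwarz and translation invariance give the second:

$$\mathbb E\,\mathcal T=P_\delta K,\qquad \mathbb E\|\mathcal T f\|^2\le (Cd\tau)^2\|f\|^2. \tag{3.1}$$

Similarly,

$$Y(t,x)=\mathbb E\Big[\big(1,w/\sqrt{2r(t)}\big)\,u_0\big(x+\sqrt{2r(t)}\,w\big)\Big]. \tag{3.2}$$

Suppose that $f_0,\dots,f_n$ are increasingly accurate random approximations of $f$, and let $f_{-1}=0$. We estimate $P_\delta Kf$ by

$$\sum_{j=0}^n\frac1{6^{n-j}}\sum_{i=1}^{6^{n-j}}\mathcal T^{(j,i)}\big(f_j^{(j,i)}-f_{j-1}^{(j,i)}\big), \tag{3.3}$$

where all copies are independent.

An *evaluation* is one call to $\alpha$, $\gamma$ or $u_0$. An *operation* is an evaluation, an elementary operation on real numbers, or a uniform or Gaussian draw.

**Theorem 3.1.** *Assume Condition 2.1. Given $(t,x)$, the algorithm uses at most $(d\ell)^{C\log(1/\varepsilon)}$ operations and returns $\widehat Z(t,x)$ such that*

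$$\mathbb E\|\widehat Z-(u,\nabla u)\|^2\le\varepsilon^2 .$$

## 4 Neural Network Approximation Theorems

A *network* is a finite acyclic computation graph. Its units are affine maps, products of two units, and activations from a fixed family of continuous functions containing the ReLU. Product units also occur in the DGM architecture. The *size* is the number of units and edges.

### 4.1 Approximation of the solution

**Theorem 4.1.** *Assume Condition 2.1, and suppose that $\alpha,\gamma,u_0$ are given for $x\in\overline\Omega$ by networks of size at most $S$. Then there is a network $\Phi$ of size at most $S(d\ell)^{C\log(1/\varepsilon)}$ with $\|\Phi-(u,\nabla u)\|\le\varepsilon$.*

### 4.2 The objective $J(f)$

For a periodic $C^2$ function $f$, the DGM objective with uniform sampling is

$$J(f)=\|\partial_tf-\operatorname{div}\alpha(t,x,f,\nabla f)+\gamma(t,x,f,\nabla f)\|^2+\|f(0,\cdot)-u_0\|_\Omega^2 .$$

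It involves derivatives of $\alpha$, so we need smoother data. Write $\xi=(t,x)$.

**Condition 4.2.** The problem is periodic, $R\le\Lambda$, and $\nabla u_0$ is $\Lambda$-Lipschitz. The Jacobian $D\alpha$ with respect to $(x,z)$ exists, and

$$|D\alpha(\xi,z)-D\alpha(\xi',z')|+|\gamma(\xi,z)-\gamma(\xi',z')|\le\Lambda\big[(1+|z|)|\xi-\xi'|+|z-z'|\big].$$

**Theorem 4.3.** *Assume the hypotheses of Theorem 4.1 and Condition 4.2. There is a periodic $C^2$ function $f$, given on $[0,T]\times\overline\Omega$ by a network of size at most $Se^{C\ell^3}$, such that $J(f)\le\varepsilon^2$. Moreover, every periodic $C^2$ function $f$ satisfies*

$$\|(f-u,\nabla f-\nabla u)\|^2\le C\,J(f).$$

Thus any $\varepsilon^2$-minimizer of $J$ among periodic $C^2$ networks of this size is within $C\varepsilon$ of the solution.

## 5 Lower Bounds

Algorithms in this section may be randomized and adaptive, and only evaluations are counted. An evaluation may even return the germ of the function at the chosen point, and hence all its derivatives there. This includes DGM with any architecture and optimizer, provided it accesses the data through values and derivatives at points.

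Both theorems concern the periodic problem with $R=2\pi$, $T=1$, $\nu=1/2$, $L=2$ and $\gamma=0$.

**Theorem 5.1.** *Let $d$ be sufficiently large, $e^{-d^{1/8}}\le\varepsilon\le1/320$, and $\Lambda\ge(d/\varepsilon)^{C\log(1/\varepsilon)}$. Suppose an algorithm receives $(t,x)$, makes at most $Q$ evaluations, and returns $\widehat u(t,x)$. If $\mathbb E\|\widehat u-u\|^2\le\varepsilon^2$ for $u_0=0$ and every $C^\infty$ flux $\alpha(x,p)$ satisfying Condition 2.1, then*

$$Q\ge d^{\,c\log(1/\varepsilon)} .$$

**Remark 5.2.** If also $\Lambda\le e^d$, then $\ell\le3d$, and Theorem 3.1 gives the matching bound $d^{C\log(1/\varepsilon)}$. For fixed $\varepsilon$, the required $\Lambda$ is polynomial in $d$, but its degree grows with $\log(1/\varepsilon)$. Theorem 5.1 therefore does not exclude a cost polynomial in $d$, $1/\varepsilon$ and $\Lambda$ jointly.

**Theorem 5.3.** *Let $\alpha_i(x,p)=p_i+\frac12\sin(x_i)|p_i|$. There are $t_0\in(0,1)$ and an open interval $I$ such that the following holds for all large $d$ and every $x\in I^d$. Suppose an algorithm computes $u(t_0,x)$ within $1/3$, with probability at least $2/3$, for every smooth periodic $1$-Lipschitz $u_0$ with values in $[0,1]$. Then it needs at least $e^{cd}$ evaluations in the worst case.*

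## 6 Conclusion

Under Condition 2.1, a nonlinear principal part does not force exponential cost in mean square. If the data are networks, a network of quasi-polynomial size approximates the solution. Under Condition 4.2, such a network also has a small DGM objective. The lower bounds show that the logarithmic exponent cannot be improved for rapidly varying coefficients, and that the guarantee cannot be made pointwise.

It remains open whether a cost polynomial in $d$, $1/\varepsilon$ and $\Lambda$ is possible for general fluxes, and how much training is needed to find the networks of Theorem 4.3. We have not treated general domains.

## A Proofs

### A.1 Proof of Lemma 2.3

For $\beta\ge1$ put

$$|(v,p)|_+^2=\beta v^2+|p|^2,\qquad |(g,F)|_-^2=g^2/\beta+|F|^2,\qquad \|f\|_\pm=\big\|e^{-\beta t}|f|_\pm\big\|.$$

Condition 2.1 gives the pointwise bound

$$|\mathcal N(z)-\mathcal N(z')|_-\le(\kappa+C\beta^{-1/2})|z-z'|_+\le\rho|z-z'|_+ \tag{A.1}$$

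with $\rho=(1+\kappa)/2$, once $\beta$ is large. Fix such a $\beta$.

Suppose $\partial_tv-\Delta v=\operatorname{div}F-g$ and $v(0)=v_0$. Testing with $e^{-2\beta t}v$ gives

$$\|(v,\nabla v)\|_+^2\le\tfrac12\|v_0\|_\Omega^2+\|(g,F)\|_-\|(v,\nabla v)\|_+ .$$

Hence

$$\|(v,\nabla v)\|_+\le\|v_0\|_\Omega+\|(g,F)\|_- . \tag{A.2}$$

By (A.1) and (A.2), $\Psi$ is a $\rho$-contraction and $\|\Psi(0)\|_+\le C$. Every $X$ satisfies

$$\|X-Z\|_+\le(1-\rho)^{-1}\|X-\Psi(X)\|_+.$$

Taking $X=0$ bounds $Z$, and taking $X=(f,\nabla f)$ gives (2.2).

The same argument with the Dirichlet heat equation gives uniqueness on the cube. By (2.1) and uniqueness on $\mathbb T$, the solution on $\mathbb T$ is odd in each coordinate. It therefore has zero trace on every face, and its restriction is the Dirichlet solution. ∎

### A.2 Proof of Lemma 2.4

The translate $Z(\cdot,\cdot+y)$ solves the problem with translated data. Applying (2.2) to that problem gives

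$$\|Z(\cdot,\cdot+y)-Z\|\le C\|u_0(\cdot+y)-u_0\|_\Omega+C\|\mathcal N(t,x+y,Z)-\mathcal N(t,x,Z)\|. \tag{A.3}$$

In the periodic case the right side is at most $C\Lambda|y|$. In the Dirichlet case there is an additional term $C\|(1+|Z|)\mathbf 1_{B_y}\|$, where $B_y$ is the set of points within distance $|y|$ of a face.

To bound this term, fix $i$ and let $\phi=(R/(x_i+a))^\theta$, with $a>0$ and $0<\theta\le1/2$. Testing the equation on $\Omega$ with $\phi u$ gives

$$\frac12\frac d{dt}\int\phi u^2+\int\phi\,\alpha\cdot\nabla u=\theta\int\frac{\phi\,u\,\alpha_i}{x_i+a}-\int\phi\,\gamma\,u .$$

Integration by parts in $x_i$ gives

$$(1+\theta)\int\frac{\phi u^2}{(x_i+a)^2}=2\int\frac{\phi\,u\,\partial_iu}{x_i+a},\qquad\text{so}\qquad\int\frac{\phi u^2}{(x_i+a)^2}\le4\int\phi|\partial_iu|^2 .$$

Also $\alpha\cdot\nabla u\ge c|\nabla u|^2-C(1+u^2)$ and $|\alpha|+|\gamma|\le C(1+|Z|)$. For a small $\theta=\theta(\nu,L)$, the gradient terms on the right can therefore be absorbed.

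The mean of $\phi$ is at most $2$. Gronwall's inequality and the limit $a\to0$ yield $\|(R/x_i)^{\theta/2}(1+|Z|)\|\le C$. The same argument applies to each of the $2d$ faces. Since $R\ge1$,

$$\|(1+|Z|)\mathbf 1_{B_y}\|^2\le Cd|y|^\theta .$$

Average (A.3) over $y=\sqrt{2\delta}\,w$ to finish. ∎

### A.3 Proof of Theorem 3.1

Let $f$ be a function determined by the data. Write $[f]\le A$ if both of the following hold uniformly over the admissible data:

- $\|f\|\le A$.
- For every real $N>0$, some randomized procedure using at most $N$ evaluations per input point returns $\widehat f$ with $(\mathbb E\|\widehat f-f\|^2)^{1/2}\le AN^{-1/3}$.

For $N<1$ the procedure returns zero.

**Lemma A.1.**

*(a) $[f+g]\le2([f]+[g])$.*

*(b) $[\mathcal N(X)]\le C(1+[X])$.*

*(c) $[P_\delta Kf]\le Cd\tau[f]$.*

*Proof.* For (a), split the budget equally. For (b), return zero if $N<4$. Otherwise approximate $X$ with budget $N/2$ and apply $\mathcal N$, which is Lipschitz and costs two evaluations.

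For (c), let $[f]\le A$, and let $\sigma=Cd\tau$ be the constant in (3.1). Let $f_j$ have budget $8^j$ and error at most $A2^{-j}$. Then $\mathbb E\|f_j-f_{j-1}\|^2\le9A^24^{-j}$ for all $j\ge0$.

The mean of (3.3) is $P_\delta K\,\mathbb Ef_n$, so its bias is at most $\sigma A2^{-n}$. By independence, its variance is at most

$$\sum_{j=0}^n9\sigma^2A^24^{-j}6^{j-n}\le27\sigma^2A^24^{-n}.$$

Its cost is at most $\sum_j2\cdot8^j6^{n-j}\le8^{n+1}$.

If $8^{n+1}\le N<8^{n+2}$, the error is at most $6\sigma A2^{-n}\le24\sigma AN^{-1/3}$. If $N<8$, return zero. ∎

We now bound the error of the iteration. For a Fourier mode with Laplace eigenvalue $-\mu$,

$$|e^{-r(t)\mu}-e^{-(t+\delta)\mu}|\le\eta(t+\delta)\mu\,e^{-(t+\delta)\mu}.$$

Square this, multiply by $1+\mu$, and integrate in $t$. Parseval's identity gives $\|Y-P_\delta Z^{\rm in}\|\le C\eta$. Since $P_\delta$ does not increase $\|\cdot\|_+$,

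$$\|Z_{n+1}-Z\|_+\le\rho\|Z_n-Z\|_++C\eta+C\|P_\delta Z-Z\| .$$

By Lemma 2.4, the choices in Step 1 of the algorithm give $\|Z_k-Z\|\le\varepsilon/2$.

The random function in (3.2) has mean square norm at most $Cd\tau$. Ordinary Monte Carlo therefore gives $[Y]\le Cd\tau$. By Lemma A.1,

$$[Z_{n+1}]\le Cd\tau(1+[Z_n]),\qquad\text{hence}\qquad[Z_k]\le(Cd\tau)^k .$$

A budget $N=8(Cd\tau)^{3k}\varepsilon^{-3}$ gives sampling error at most $\varepsilon/2$.

Calls containing no evaluation return zero and are skipped. The remaining calls form a tree of depth $O(k)$ with at most $N$ leaves. The number of operations is thus at most $CdkN\le(d\ell)^{C\log(1/\varepsilon)}$.

In the Dirichlet case, draw $O$ uniformly, compute the approximation $(\widehat v,\widehat p)$ at $(t,Ox)$, and return $(o\widehat v,oO\widehat p)$. The resulting mean square error on $\Omega$ equals the error on $\mathbb T$. ∎

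### A.4 Proof of Theorem 4.1

The random choices in the algorithm do not depend on the input. Fix a realization with error at most $\varepsilon/2$.

Each call then takes place at a point $(t-s,x+y)$ with constant $s$ and $y$, after one fixed reflection in the Dirichlet case. For calls to $u_0$, we treat separately the at most $C\tau/\eta$ intervals on which the step function $r$ is constant. The shift is constant on each interval.

Reducing $x+y$ to $\overline\Omega$ requires a bounded number of affine pieces per coordinate. The sign $o$ in (2.1) is a product of $d$ signs. Consequently the realization is a network of size at most $CkN(S+d)\tau/\eta$, except that it contains Heaviside units. Each of these acts directly on a nonconstant affine function of the input.

Replace every Heaviside unit by a ramp of slope $M$, made of two ReLUs. Outside finitely many hyperplanes, the output is eventually unchanged as $M\to\infty$. The outputs are uniformly bounded, because the ramps take values in $[0,1]$ and all other units are continuous. By dominated convergence, the error is at most $\varepsilon$ for large $M$. The size does not depend on $M$. ∎

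### A.5 Proof of Theorem 4.3

The last assertion is (2.2). To construct $f$, extend the data to $[0,T+1]$ by freezing them at time $T$. Write $\Pi$ for any quantity bounded by $(2d\Lambda)^C$.

**Step 1: higher integrability.** We use Theorem 3.1 of [11] in the following form. If $\partial_tv=\Delta v+g$ on $(0,T+1)\times\mathbb R^d$ and $v(0)=0$, with $g$ smooth and compactly supported in $x$, then

$$\|\partial_e^2v\|_{L^4}\le C\|g\|_{L^4}$$

for every unit vector $e$, with $C$ independent of $d$.

The estimate transfers to the torus by multiplying a periodic solution by $\phi(x/j)$, with $\phi\in C_c^\infty$, and letting $j\to\infty$. Polarization covers mixed derivatives. The lower-order components of $K$ are bounded on $L^4$ because $\|\partial_iP_s\|_{L^4\to L^4}\le Cs^{-1/2}$.

Thus, in the weighted norms of Section A.1, $K$ has norm at most $1$ on $L^2$ and at most $Cd^2$ on $L^4$. Put

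$$\vartheta=\frac c{\log(2d)},\qquad\frac1q=\frac12-\frac\vartheta4 .$$

For small $c$, Riesz–Thorin interpolation bounds the norm on $L^q$ by $(Cd^2)^\vartheta\le\rho^{-1/2}$. By (A.1), $\Psi$ is a $\sqrt\rho$-contraction on $L^q$. Hence $\|Z\|_{L^q}\le\Pi$.

Comparison with translated data, as in (A.3), gives $\|Z(\cdot,\cdot+y)-Z\|_{L^q}\le\Pi|y|$. Here we use that $\nabla u_0$ is Lipschitz. It follows that $\|D^2u\|_{L^q}\le\Pi$.

By the chain rule, $\partial_tu=H(\xi,Z,D^2u)$, where

$$H(\xi,z,X)=\operatorname{tr}(D_p\alpha\,X)+\operatorname{div}_x\alpha+\partial_v\alpha\cdot p-\gamma .$$

In particular $\|\partial_tu\|\le\Pi$. Set $\mathsf D=(1+|z|)|\xi-\xi'|+|z-z'|$. Condition 4.2 and the boundedness of $D_z\alpha$ give

$$|H(\xi,z,X)-H(\xi',z',X)|\le\Pi\big[\mathsf D+(|z|+|X|)\min(1,\mathsf D)\big]. \tag{A.4}$$

**Step 2: smoothing.** Let $0<h<1/3$. Let $\zeta$ have independent coordinates with rescaled standard bump densities, supported in $[h,2h]$ for time and in $[-h,h]$ for space. Put $u_h(\xi)=\mathbb Eu(\xi+\zeta)$, for $-h\le t\le T+h$.

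The difference $v=u(\cdot+\zeta)-u$ satisfies $\|v\|\le\Pi h$ and $\|\nabla v\|^2\le\|v\|\|\Delta v\|\le\Pi h$. Hence $\|Z(\cdot+\zeta)-Z\|\le\Pi\sqrt h$.

Suppose $f$ is periodic and $C^2$, and that

$$\|f-u_h\|_{H^2}\le h, \tag{A.5}$$

where the norm includes all space-time derivatives up to order two. Write $Z_f=(f,\nabla f)$. Because $H$ is affine in $X$, the difference $\partial_tu_h-H(\xi,Z_f,D^2u_h)$ equals

$$\mathbb E\big[H(\xi+\zeta,Z(\xi+\zeta),D^2u(\xi+\zeta))-H(\xi,Z_f(\xi),D^2u(\xi+\zeta))\big].$$

Apply (A.4), in which now $\|\mathsf D\|\le\Pi\sqrt h$. Use Hölder's inequality with exponents $q$ and $4/\vartheta$, together with

$$\|\min(1,\mathsf D)\|_{L^{4/\vartheta}}\le\|\mathsf D\|^{\vartheta/2}.$$

The difference has norm at most $\Pi h^{\vartheta/4}$. By (A.5), the same bound holds for $\partial_tf-H(\xi,Z_f,D^2f)$.

The trace inequality in time and the bound on $\partial_tu$ give $\|f(0)-u_0\|_\Omega\le\Pi\sqrt h$. Thus (A.5) implies $J(f)\le\varepsilon^2$ for some $h$ with $\log(1/h)\le C\ell^2$.

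**Step 3: a network satisfying (A.5).** Write $\Pi_h$ for any quantity bounded by $(2d\Lambda/h)^C$. For $|a|\le3$, differentiating the density gives

$$\partial^au_h=\mathbb E[w_a(\zeta)\,u(\cdot+\zeta)],\qquad\mathbb Ew_a^2\le\Pi_h .$$

In particular these derivatives have $L^2$ norm at most $\Pi_h$.

Let $b\le h$ be such that $R/b$ is an integer. In the last formula, replace $u$ by the network of Theorem 4.1 with accuracy $b^3$ and horizon $T+1$. Replace the expectation by $\lceil b^{-6}\rceil$ samples. Fix a good realization and reduce the shifts periodically as in Section A.4. This gives networks $c_a$, for $|a|\le2$, with

$$\|c_a-\partial^au_h\|_{L^2((-h,T+h)\times\Omega)}\le\Pi_hb^3 .$$

We extend them periodically.

Let $D=d+1$. Take a uniformly shifted cubic grid of side $b$ in $\mathbb R^D$, and translate it by $\frac{jb}{2D}(1,\dots,1)$ for $j=0,\dots,D$. Let $\phi_j$ be a product of one-dimensional $C^2$ cubic splines with values in $[0,1]$. Choose it to vanish within $b/(16D)$ of the faces of grid $j$, and to equal one at distance at least $b/(8D)$ from them.

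Each coordinate is within $b/(8D)$ of the faces of at most one grid. There are $D+1$ grids, so at every point some $\phi_j$ equals one. Therefore

$$\psi_j=\phi_j\prod_{i<j}(1-\phi_i)$$

is a partition of unity. Its partial derivatives of order $l\le2$ are bounded by $(Cd^2/b)^l$.

Let $m_j(\xi)$ be the center of the cell of grid $j$ containing $\xi$, and define

$$f(\xi)=\sum_{j=0}^D\psi_j(\xi)\sum_{|a|\le2}c_a(m_j(\xi))\frac{(\xi-m_j(\xi))^a}{a!}.$$

This function is periodic and $C^2$.

For each $\xi$, the offset $\xi-m_j(\xi)$ is uniform on $[-b/2,b/2]^D$. By Fubini's theorem, the coefficient errors have root mean square norm at most $\Pi_hb^3$. Likewise, derivatives of order $l$ of the Taylor remainder of $u_h$ have root mean square norm at most $\Pi_hb^{3-l}$. Leibniz' rule gives

$$\mathbb E\|f-u_h\|_{H^2}^2\le\Pi_hb^2 .$$

Hence (A.5) holds for some shift and some $b$ with $1/b\le\Pi_h$.

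On the support of $\phi_j$, each coordinate of $m_j$, and of its periodic reduction, agrees with a continuous piecewise linear function having at most $\Pi_h$ pieces. The splines are combinations of cubes of ReLUs. So $f$ is a network containing at most $\Pi_h$ copies of the network from Theorem 4.1, and at most $\Pi_h$ further units and edges. Since $\log(1/b)\le C\ell^2$, its size is at most $Se^{C\ell^3}$. ∎

### A.6 Proof of Theorem 5.1

We build a flux with $k$ separated scales. At each scale, the flux reveals its information only when it is evaluated near the correct gradient at the next finer scale.

Put

$$m=\lfloor d^{1/3}\rfloor,\qquad n=m^2,\qquad k=\Big\lfloor\log_{16}\frac1{20\varepsilon}\Big\rfloor,\qquad a_j=\tfrac12\,16^{j-k}.$$

Then $1\le k\le d^{1/8}$, $k\ge c\log(1/\varepsilon)$ and $a_0\ge10\varepsilon$. For large $d$ we have $1+k(n+1)\le d$.

Select one coordinate $y_0$ and $k$ further disjoint blocks $(y_j,\bar x^j)$ of $1+n$ coordinates. Let $e_j$ be the unit vector in direction $y_j$, and let $\bar p^j$ be the components of $p$ corresponding to $\bar x^j$.

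**Step 1: the flux.** Let $M$ be a large integer and $N_j=M^{3j}$. Divide block $j$ into cubic cells of side $2\pi/(MN_j)$. By mollifying a function of the distance to the cell boundaries, choose a smooth cutoff $0\le\omega_j\le1$ on that block such that:

- $\omega_j$ vanishes near the cell boundaries;
- $\omega_j=1$ outside a set of relative measure at most $(n+1)/M$;
- $|\nabla\omega_j|\le M^2N_j$.

Put $W_j=\omega_1\cdots\omega_j$ and $W_0=1$. Then $|\nabla W_j|\le2M^2N_j$.

Consider the tree whose vertices of depth $j\le k$ are lists of one cell from each of the first $j$ blocks. A point $x$ determines a path $v_0,v_1(x),\dots,v_k(x)$.

Give each vertex $v$ of depth less than $k$ an independent uniform *key* $s_v\in\{\pm1\}^n$. Give the root an independent uniform bit $b_{v_0}=\sigma\in\{\pm1\}$. If $v$ has depth $j\ge1$, parent $v'$, and last cell with center $(y,\bar x)$, define its bit by

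$$b_v=\operatorname{sign}\cos\big(N_j(my+s_{v'}\cdot\bar x)\big),\qquad\operatorname{sign}0=1.$$

Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and to zero on $[1/2,\infty)$, with $|\psi'|\le4$. Set

$$\chi_v(q)=\psi(|q-s_v/m|)+\psi(|q+s_v/m|),$$

and set $\chi_v\equiv1$ at the leaves, where no argument is needed. Define

$$\alpha(x,p)=p-a_0\sigma\cos(y_0)\,\chi_{v_0}\Big(\frac{\bar p^1}{a_1}\Big)e_0-2\sum_{j=1}^ka_jW_j\,b_{v_j}\,\chi_{v_j}\Big(\frac{\bar p^{j+1}}{a_{j+1}}\Big)e_j .$$

This flux is smooth, because $W_j$ vanishes near the points where $v_j$ changes. The added terms have orthogonal directions and depend on disjoint blocks of $p$. Each is Lipschitz in $p$ with constant at most $8a_j/a_{j+1}=1/2$. Hence Condition 2.1 holds with $\nu=1/2$, $L=2$ and any $\Lambda\ge CM^{3k+2}$.

**Step 2: the solution determines $\sigma$.** Let $G(\theta)=\arcsin(\sin\theta)$, so that $G'=\operatorname{sign}\cos$ almost everywhere. Put $\theta_j=N_j(my_j+s_{v_{j-1}}\cdot\bar x^j)$, and regard $n_j=s_{v_{j-1}}/m$ as a unit vector in the $\bar x^j$ directions. Define

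$$u^\sigma=\sigma a_0(1-e^{-t})\sin y_0,\qquad\tilde u=u^\sigma+\sum_{j=1}^k\frac{a_j}{mN_j}W_{j-1}G(\theta_j).$$

The function $\tilde u$ is periodic and Lipschitz. It satisfies $|\tilde u-u^\sigma|\le C/M$ and

$$\nabla\tilde u=\nabla u^\sigma+\sum_ja_jW_{j-1}G'(\theta_j)(e_j+n_j)+O(1/M).$$

The error term vanishes where all the $\omega_j$ equal one.

The fields

$$H_j=a_jW_{j-1}G'(\theta_j)(n_j-e_j)$$

are divergence free. Indeed, $H_j$ has components only in block $j$. The factors $W_{j-1}$ and $n_j$ depend only on earlier blocks, and $n_j-e_j$ is orthogonal to the gradient of $\theta_j$ in block $j$.

Call $x$ *good* if $\omega_j=1$ and $G'(\theta_j)=b_{v_j}$ for every $j\ge1$. The phase $\theta_j$ is uniform modulo $2\pi$, and differs from its value at the cell center by at most $2\pi n/M$. The points that are not good therefore have relative measure at most $k(5n+1)/M\le5d/M$.

At good points all the factors $\chi_{v_j}$ in $\alpha(x,\nabla\tilde u)$ equal one, so

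$$\alpha(x,\nabla\tilde u)=\nabla u^\sigma-a_0\sigma\cos(y_0)e_0+\sum_jH_j .$$

Both sides are bounded by $C$ almost everywhere. The divergence of the right side is $\partial_tu^\sigma=\partial_t\tilde u$. By (2.2),

$$\|u-u^\sigma\|\le C\sqrt{d/M}\le a_0/20 \tag{A.6}$$

for $M=\lceil Cd\,256^k\rceil$. With this choice, $CM^{3k+2}\le(d/\varepsilon)^{C\log(1/\varepsilon)}$.

**Step 3: finding $\sigma$ requires many evaluations.** An *attempt* is a pair $(v,q)$ with $q\in\mathbb R^n$. It *opens* $v$ if $v$ is a leaf or if $\operatorname{dist}(q,\{\pm s_v/m\})\le1/2$. A successful attempt returns $b_v$ and the key of $v$, if there is one. An unsuccessful attempt reports only failure.

If an attempt fails, $\chi_v$ vanishes near $q$. The germ of $\alpha$ at any point can therefore be recovered from $k+1$ attempts.

Any two keys within distance $1/2$ of $q$, after division by $m$, differ in at most $n/4$ coordinates. By Hoeffding's inequality, a fixed attempt opens a non-leaf vertex with probability at most $2e^{-n/8}$.

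For a vertex $v$ of height $h$, fix all randomness outside its subtree. Let $\pi_h$ be the supremum, over such vertices, such conditionings and deterministic strategies, of the probability of opening $v$ with fewer than $m^h$ attempts in that subtree. Clearly $\pi_0=0$. We claim that

$$\pi_h\le m^h\big(\pi_{h-1}+2^{m+1}e^{-n/8}\big). \tag{A.7}$$

Stop the strategy when it opens $v$ or has made $m^h-1$ attempts. Let $B$ be the event that some child of $v$ is opened with fewer than $m^{h-1}$ attempts in that child's subtree.

Whether a child's subtree is ever visited is determined by the randomness outside it. Conditional on that randomness, the probability of opening the child this quickly is at most $\pi_{h-1}$. Fewer than $m^h$ such subtrees are visited, so $\mathbb P(B)\le m^h\pi_{h-1}$.

Outside $B$, fewer than $m$ children are opened. Condition on all keys except $s_v$. Until $v$ is opened, the run is determined by the bits of the opened children, listed in the order in which they are first opened.

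For each of the $2^m$ bit strings, simulate the run with those bits and with every attempt at $v$ failing. Stop a simulation if it exhausts its string or its attempts. This produces at most $2^mm^h$ candidate attempts at $v$, none depending on $s_v$. If $v$ is opened outside $B$, one of these candidates opens it. A union bound proves (A.7).

Since $k^2\le m$ for large $d$, iterating (A.7) gives

$$\pi_k\le k\,m^{k^2}2^{m+1}e^{-m^2/8}\le\tfrac12 .$$

Suppose now that $(k+1)Q<m^k$. Fix the input and the internal randomness of the algorithm. With probability at least $1/2$ over the keys, the root is never opened. In that event the output is the same for $\sigma=1$ and $\sigma=-1$. Averaging over the keys, $\sigma$, the input and the internal randomness gives

$$\mathbb E\|\widehat u-u^\sigma\|^2\ge\frac12\|u^\sigma\|^2=\frac{a_0^2}4\int_0^1(1-e^{-t})^2dt\ge\frac{a_0^2}{25}.$$

By (A.6), some admissible flux has root mean square error at least $3a_0/20>\varepsilon$. This is a contradiction. Therefore

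$$Q\ge\frac{m^k}{k+1}\ge(m/2)^k\ge d^{k/4}.\qquad∎$$

### A.7 Proof of Theorem 5.3

Let $X^\pm$ be the reflecting diffusions on $[0,\pi]$ with generators $f\mapsto\big((1\mp\frac12\sin x)f'\big)'$. Put $m_\pm(t,x)=\mathbb E_x\cos X_t^\pm$.

The generators send $\cos x$ to $-\cos x\pm\sin x\cos x$. Hence

$$m_+(t,\pi/4)-m_-(t,\pi/4)=t+o(t).$$

By continuity, there are $t_0\in(0,1)$, an open interval $I\subset(0,\pi)$, and constants $\mu\in[-1,1]$ and $c_0>0$ such that

$$\pm\big(m_\pm(t_0,\cdot)-\mu\big)\ge3c_0\quad\text{on }I .$$

Let $U$ be smooth and nondecreasing, with $U=0$ on $(-\infty,c_0]$ and $U=1$ on $[2c_0,\infty)$. For $s\in\{\pm1\}^d$, put

$$u_0^s(x)=U\Big(\frac1d\sum_is_i(\cos x_i-\mu)\Big).$$

Its Lipschitz constant is $O(d^{-1/2})$.

On $[0,\pi]^d$, define $u^s(t,x)=\mathbb E_xu_0^s(X_t)$, where the coordinates of $X$ are independent and the $i$th has the law of $X^{s_i}$. Extend $u^s$ evenly and periodically. It solves the linear equation with flux $(1-\frac12s_i|\sin x_i|)\partial_iu$.

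One-dimensional diffusions preserve order, so $s_i\partial_iu^s\le0$ for $0<x_i<\pi$. Together with evenness, this gives

$$\sin(x_i)|\partial_iu^s|=-s_i|\sin x_i|\,\partial_iu^s .$$

The linear flux therefore equals $\alpha(x,\nabla u^s)$, and $u^s$ is the solution of (1.1).

By Hoeffding's inequality, $u^s(t_0,x)\ge1-e^{-c_0^2d/2}>2/3$ for $x\in I^d$ and large $d$. On the other hand, fix any query point and choose $s$ uniformly. Hoeffding's inequality shows that the germ of $u_0^s$ at that point is nonzero with probability at most $e^{-c_0^2d/8}$.

Run an algorithm with at most $Q$ evaluations on $u_0=0$, whose solution is zero. Its output is at most $1/3$ with probability at least $2/3$. With the same internal randomness, its run on $u_0^s$ is identical except with probability at most $Qe^{-c_0^2d/8}$. On $u_0^s$, its output must exceed $1/3$ with probability at least $2/3$. Hence $Q\ge\frac13e^{c_0^2d/8}$. ∎
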